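# Range-Only Estimation for Relative Dynamics: The Generic Minimal Problem Has 224 Complex Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative attitude, velocity, and position of two vehicles with inertial measurement units obey a closed equation on the Lie group $\mathsf{SE}_2(3)$. This paper counts the relative states that are consistent with nine measurements of the range between the vehicles. For sensors without noise or bias, any distinct sampling times, any true state, and a generic maneuver, there are exactly 224 complex solutions. At least two are real, and a tenth generic range leaves only the true state. For a generic maneuver the monodromy group is $S_{224}$, so the problem has no solution by radicals. The count follows from a determinant formula for the number of complex solutions of generic range equations on $\mathsf{SE}_k(n)$, for all $n\ge2$ and $k\ge0$. The formula contains the degree of $\mathsf{SO}(n)$ and the 40 postures of the Stewart–Gough platform, and it extends the latter count to every dimension.

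## I. Introduction

Invariant Kalman filters exploit the fact that inertial navigation is group affine on $\mathsf{SE}_2(3)$ [2]. K. C., Wickramasuriya, Bonnabel, Barrau, and Lee [1] extended this approach to pairs of systems through *relative trajectory independence* (RTI). For two inertial vehicles, RTI means that the relative state can be propagated from the two sets of inertial readings, without either absolute state.

The filters of [1] are corrected by position and direction vectors resolved in one of the two body frames. These give a left-invariant or a right-invariant measurement. The two position vectors have the same length, namely the range, and this is what a radio link measures. Since an extended Kalman filter is a local method, it matters whether other, distant states explain the same ranges. By RTI there are only nine unknowns, which leads to the question of this paper: *how many relative states are consistent with nine ranges?*

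The answer is known when each vehicle measures its own displacement by odometry. In the plane, three ranges give six solutions [3]. In space, six ranges give 40 [4], because the equations are those of the Stewart–Gough platform [5]–[7]. With inertial sensors the relative velocity is also unknown, and these counts do not apply. For that setting, there are on-manifold filters using ranges [8], a closed-form solution using cameras [9], and observers using positions or bearings [10]. We are not aware of a previous solution count for ranges.

We treat the odometric and inertial problems together on $\mathsf{SE}_k(n)=\mathsf{SO}(n)\ltimes\mathbb R^{n\times k}$. The count is the degree of a projective embedding of this group, which is familiar in kinematics for $\mathsf{SE}(3)$ [6], [11]. The closest general result is the formula of Brandt et al. [12] for $\deg\mathsf{SO}(n)$, which is the case $k=0$. Their proof uses Kazarnovskij's theorem for reductive groups, and $\mathsf{SE}_k(n)$ is not reductive for $k\ge1$. We avoid this difficulty by restoring the absolute attitudes of the two vehicles and counting the polynomials invariant under a common rotation.

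The contributions are:

1. A closed formula for the number of complex solutions of generic range equations on $\mathsf{SE}_k(n)$.
2. For the noise-free model of [1], with arbitrary distinct times and generic maneuvers, a proof that nine ranges give 224 complex solutions and ten give one.
3. A proof, under the same assumptions, that the nine-range problem has monodromy group $S_{224}$.

Section II formulates the equations, and Section III proves the general formula. Section IV treats the vehicle model. Section V evaluates the formula, and Section VI concludes.

## II. Range Equations for Relative Dynamics

### A. Relative Dynamics

For $i\in\{1,2\}$, consider the vehicle model of [1],
$$
\dot x_i=v_i,\qquad \dot v_i=R_ia_i+\mathsf g e_3,\qquad \dot R_i=R_i\hat\Omega_i .
$$
The angular velocity $\Omega_i$ and the specific force $a_i$ are measured without noise or bias. The left-invariant relative state is
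$$
(R_{12},v_{12},x_{12})=\big(R_1^TR_2,\ R_1^T(v_2-v_1),\ R_1^T(x_2-x_1)\big)\in\mathsf{SE}_2(3).
$$
The unknown is its value $g=(R,v,x)$ at $t=0$.

As in inertial preintegration (see, e.g., [8]), define the known functions $U_i,\gamma_i$ by
$$
\dot U_i=U_i\hat\Omega_i,\quad U_i(0)=I,\qquad \ddot\gamma_i=U_ia_i,\quad \gamma_i(0)=\dot\gamma_i(0)=0 .
$$
Integrating the model, gravity cancels and we obtain
$$
R_{12}=U_1^TRU_2,\quad v_{12}=U_1^T(v+R\dot\gamma_2-\dot\gamma_1),\quad x_{12}=U_1^T(x+tv+R\gamma_2-\gamma_1). \tag{1}
$$
Let the squared range $d_j$ be measured at times $0<t_1<\dots<t_m$. With $p_j=\gamma_2(t_j)$ and $q_j=\gamma_1(t_j)$,
$$
\|Rp_j+x+t_jv-q_j\|^2=d_j,\qquad j=1,\dots,m. \tag{2}
$$
We call $(p_j,q_j)_{j\le m}$ the *maneuver*. For fixed angular velocities, it is a surjective linear function of the signals $(a_1,a_2)$ with values in $\mathbb R^{6m}$. Thus every maneuver can be realized.

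### B. Range Equations on $\mathsf{SE}_k(n)$

Fix $n\ge2$ and $k\ge0$. The complexification of $\mathsf{SE}_k(n)$ is the smooth irreducible variety
$$
\mathsf G=\mathsf{SO}(n,\mathbb C)\times\mathbb C^{n\times k},\qquad D=\dim\mathsf G=\binom n2+nk,
$$
with the product $(R,X)(R',X')=(RR',RX'+X)$.

**Definition 1 (Range equation).** For $p,q\in\mathbb C^n$, $\tau\in\mathbb C^k$, and $g=(R,X)\in\mathsf G$, let
$$
f(g;p,q,\tau)=(Rp+X\tau-q)^T(Rp+X\tau-q).
$$
A *range equation* has the form $f_j(g)=d_j$, where $f_j=f(\,\cdot\,;p_j,q_j,\tau_j)$. A solution of $D$ such equations is *simple* if $F=(f_1,\dots,f_D)$ has an invertible differential there.

**Example 1.** Equation (2) is the case $n=3$, $k=2$, with $X=[v,x]$ and $\tau_j=(t_j,1)^T$. For $k=1$, rescaling the data makes $\tau_j=1$. The equations then describe a rigid body in dimension $n$ attached to a base by legs of given lengths, that is, a Stewart–Gough platform.

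Put $Y=R^TX$ and $S=X^TX$. Then $f=p^Tp+q^Tq+L$, where
$$
L=-2q^TRp-2q^TX\tau+2p^TY\tau+\tau^TS\tau. \tag{3}
$$
Hence each range equation is affine in the closed embedding
$$
\Gamma(g)=(R,X,Y,S).
$$
Let $\mathcal V$ be the projective closure of $\Gamma(\mathsf G)$, with homogenizing coordinate $c$. Its part at infinity, $\mathcal V_\infty=\mathcal V\cap\{c=0\}$, has dimension $D-1$. We write $L_j$ for the linear form (3) associated with $f_j$.

### C. Generic Data

A property holds for *generic* data if it holds outside the zero set of a nonzero polynomial. For real data, the exceptions then have measure zero. All properties below define constructible sets. Choosing groups of parameters generically one after another is therefore equivalent to choosing them generically together.

We use two standard facts of algebraic geometry [13].

**Lemma 1 (Dimension count).** *Let $\mathcal Z$ be a quasi-projective variety, and let $W_j\subset\mathcal Z\times\mathbb C^l$, $j=1,\dots,m$, be closed subvarieties with fibers $W_j(z)\subset\mathbb C^l$. Suppose that*
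$$
\sum_j\operatorname{codim}W_j(z)>\dim\mathcal Z\qquad\text{for every }z\in\mathcal Z .
$$
*Then, for generic $(w_1,\dots,w_m)$, no $z$ satisfies $w_j\in W_j(z)$ for all $j$.*

*Proof.* The set of such $(z,w_1,\dots,w_m)$ has dimension less than $lm$, so its projection to $\mathbb C^{lm}$ is not dense. ∎

**Lemma 2 (Projection).** *If $L_1,\dots,L_D$ have no common zero on $\mathcal V_\infty$, then $F:\mathsf G\to\mathbb C^D$ is a finite map of degree $\deg\mathcal V$. In particular, each regular value has exactly $\deg\mathcal V$ preimages.*

*Proof.* The linear forms $c$ and $L_j+(p_j^Tp_j+q_j^Tq_j)c$ have no common zero on $\mathcal V$. They define a projection $\mathcal V\to\mathbb P^D$ from a center disjoint from $\mathcal V$. Such a projection is finite of degree $\deg\mathcal V$, and its restriction over $\{c\neq0\}$ is $F$. ∎

## III. Number of Solutions on $\mathsf{SE}_k(n)$

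Let $r=\lfloor n/2\rfloor$ and $m_a=n-2a$ for $1\le a\le r$. With the convention $\binom N{-1}=0$, define the $r\times r$ matrix $M$ and the number $\delta(n,k)$ by
$$
M_{ab}=\binom{m_a+m_b+2k}{m_a+k}+(-1)^n\binom{m_a+m_b+2k}{k-1},
$$
$$
\delta(n,k)=2^{\,n-1+k(n-2r)}\det M. \tag{4}
$$

**Theorem 1 (Number of solutions).** *For all $n\ge2$ and $k\ge0$, the following hold.*

*(i) $\deg\mathcal V=\delta(n,k)$.*

*(ii) A system of $D$ range equations with generic $(p_j,q_j,\tau_j,d_j)$ has exactly $\delta(n,k)$ solutions in $\mathsf G$, all simple.*

The proof expresses $\deg\mathcal V$ through a Hilbert series of invariants, writes that series as a determinant, and extracts its leading pole.

### A. Restoring the Absolute Attitudes

Let $K=\mathsf{SO}(n,\mathbb C)$ act on triples $(R_1,R_2,Z)\in K\times K\times\mathbb C^{n\times k}$ by simultaneous left multiplication. For the vehicles, $Z=[v_2-v_1,\ x_2-x_1]$. Invariant functions are identified with functions on $\mathsf G$ through
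$$
R=R_1^TR_2,\qquad X=R_1^TZ,\qquad\text{so that}\qquad Y=R_2^TZ,\qquad S=Z^TZ. \tag{5}
$$
Let $\mathcal A_N$ be the space of functions on these triples given by polynomials of degree at most $N$ in the matrix entries. Let $\mathcal A_N^K$ be its invariant subspace, and put
$$
H(s)=(1-s)\sum_{N\ge0}\dim\mathcal A_N^K\;s^N,\qquad 0<s<1 .
$$

**Lemma 3.** *We have* $\displaystyle\deg\mathcal V=\lim_{\varepsilon\downarrow0}(2\varepsilon)^DH(e^{-\varepsilon})$.

*Proof.* Let $\mathcal P_N$ be the space of functions on $\mathsf G$ given by polynomials of degree at most $N$ in $\Gamma$. Its dimension is the Hilbert function of $\mathcal V$, so
$$
\dim\mathcal P_N\sim\deg\mathcal V\cdot N^D/D! .
$$
We claim that
$$
\mathcal P_N\subset\mathcal A^K_{2N}\subset\mathcal P_{N+n}. \tag{6}
$$
The first inclusion follows from (5).

For the second, average over the compact group $\mathsf{SO}(n)$. This shows that an element of $\mathcal A^K_{2N}$ is the restriction of an invariant polynomial of degree at most $2N$ in the columns of $[R_1,R_2,Z]$. By the first fundamental theorem for $\mathsf{SO}(n)$ [14], such invariants are generated by inner products of columns and $n\times n$ minors. A product of two minors is a determinant of inner products, so each term may be assumed to contain at most one minor and at most $N$ inner products.

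Each inner product restricts to a constant or an entry of $\Gamma$. Each minor is unchanged by left multiplication with $R_1^T$, so it is a minor of $[I,R,X]$ and lies in $\mathcal P_n$. This proves (6).

Since $\dim\mathcal A_N^K$ is nondecreasing, (6) gives $\dim\mathcal A_N^K\sim2^{-D}\deg\mathcal V\cdot N^D/D!$. Summing the series gives $H(s)\sim2^{-D}\deg\mathcal V\cdot(1-s)^{-D}$ as $s\uparrow1$. ∎

### B. Determinant Form of the Hilbert Series

For $\ell\in\mathbb R^r$, write $|\ell|=\sum_j|\ell_j|$. Let $\rho=(n/2-j)_{j=1}^r$, and define
$$
\phi_a(\theta)=\sum_{\ell\in\mathbb Z+n/2}s^{|\ell|}\,\frac{\ell^{m_a}}{m_a!}\,e^{\mathrm i\ell\theta},
\qquad
J_{ab}(s)=\int_{-\pi}^{\pi}\frac{\phi_a(\theta)\overline{\phi_b(\theta)}}{|1-se^{\mathrm i\theta}|^{2k}}\,\frac{d\theta}{2\pi}.
$$

**Lemma 4.** *For $0<s<1$,*
$$
H(s)=2^{\,n-1-r}\,s^{-2|\rho|}\,(1-s)^{-k(n-2r)}\det\big[J_{ab}(s)\big]. \tag{7}
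$$

*Proof.* We use the Peter–Weyl decomposition and Weyl's dimension, character, and integration formulas [14], [15]. Let $V_\lambda$ be the irreducible representation of $K$ with highest weight $\lambda\in\mathbb Z^r$, and let $\chi_\lambda$ be its character.

The polynomials of degree at most $N$ on $K$ are spanned by the matrix coefficients of $(\mathbb C^n)^{\otimes j}$ with $j\le N$. All weights of the $j$th tensor power have norm $|\cdot|$ at most $j$. Conversely, $V_\lambda$ occurs in a tensor product of exterior powers of total degree $|\lambda|$, with one factor for each column of the diagram of $(|\lambda_1|,\dots,|\lambda_r|)$. These polynomials therefore form the space $\bigoplus_{|\lambda|\le N}V_\lambda^*\otimes V_\lambda$.

It follows that one attitude has the graded character
$$
\chi_s(u)=\sum_\lambda s^{|\lambda|}\dim V_\lambda\;\chi_\lambda(u),\qquad u\in\mathsf{SO}(n).
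$$
This is real, because duality preserves $|\lambda|$ and $\dim V_\lambda$. The polynomials in $Z$ have the graded character $\det(I-su)^{-k}$. The filtration $\mathcal A_N$ is the tensor product of the three degree filtrations, so averaging characters gives the Molien–Weyl formula
$$
H(s)=\int_{\mathsf{SO}(n)}\frac{\chi_s(u)^2}{\det(I-su)^k}\,du. \tag{8}
$$

Next, the dimension formula reads $\dim V_\lambda=w(\lambda+\rho)$, where
$$
w(\ell)=2^{\,n-1-r}\det\big[\ell_j^{m_a}/m_a!\big]_{a,j=1}^r .
$$
Indeed, $\det[\ell_j^{m_a}]=\prod_a\ell_a^{\,n-2r}\prod_{a<j}(\ell_a^2-\ell_j^2)$ is the product of the positive roots. At $\ell=\rho$, the factors with first index $a$ multiply to $m_a!/2$ if $m_a>0$, and to $1$ if $m_a=0$. Hence $w(\rho)=1$, as required.

The polynomial $w$ is alternating under the Weyl group and vanishes on the walls. Every other point of $(\mathbb Z+n/2)^r$ is uniquely of the form $\sigma(\lambda+\rho)$ with $\sigma$ in the Weyl group, and its norm is $|\lambda|+|\rho|$. Let $u$ have rotation angles $\theta_1,\dots,\theta_r$, and let $\Delta$ be the Weyl denominator. The character formula gives
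$$
\Delta\,\chi_s(u)=s^{-|\rho|}\sum_{\ell\in(\mathbb Z+n/2)^r}s^{|\ell|}w(\ell)e^{\mathrm i\ell\cdot\theta}
=2^{\,n-1-r}s^{-|\rho|}\det\big[\phi_a(\theta_j)\big].
$$
Also, $\det(I-su)=(1-s)^{n-2r}\prod_j|1-se^{\mathrm i\theta_j}|^2$.

The Weyl group has order $2^{n-1-r}r!$. The integration formula thus turns (8) into
$$
H(s)=\frac{2^{\,n-1-r}s^{-2|\rho|}}{(1-s)^{k(n-2r)}}\cdot\frac1{r!}\int_{[-\pi,\pi]^r}\big|\det[\phi_a(\theta_j)]\big|^2\prod_{j=1}^r\frac{d\theta_j}{2\pi|1-se^{\mathrm i\theta_j}|^{2k}} .
$$
Expanding both determinants and integrating term by term (Andréief's identity) gives (7). ∎

### C. Proof of Theorem 1

Put $s=e^{-\varepsilon}$. The sum of $e^{-\ell z}$ over the positive $\ell\in\mathbb Z+n/2$ equals $1/z$ plus a function holomorphic on $|z|<2\pi$. Differentiate $m_a$ times and set $z=\varepsilon\mp\mathrm i\theta$. Since $m_a$ and $n$ have the same parity,
$$
\phi_a(\theta)=(\varepsilon-\mathrm i\theta)^{-m_a-1}+(-1)^n(\varepsilon+\mathrm i\theta)^{-m_a-1}+O(1),
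$$
uniformly for $0<\varepsilon\le1$ and $|\theta|\le\pi$. On the same set, $|1-se^{\mathrm i\theta}|/|\varepsilon-\mathrm i\theta|$ is bounded away from zero, and it tends to $1$ as $(\varepsilon,\theta)\to0$.

Let $\mu=m_a+m_b+2k$, and substitute $\theta=\varepsilon y$. The integrand of $\varepsilon^{\mu+1}J_{ab}$ is then bounded by a constant times $(1+y^2)^{-1}$. With $\zeta=1-\mathrm iy$, dominated convergence gives
$$
\varepsilon^{\mu+1}J_{ab}\to\int_{\mathbb R}
\frac{\big(\zeta^{-m_a-1}+(-1)^n\bar\zeta^{-m_a-1}\big)\big(\bar\zeta^{-m_b-1}+(-1)^n\zeta^{-m_b-1}\big)}{\zeta^k\bar\zeta^k}\,\frac{dy}{2\pi}.
$$
For integers $\alpha,\beta\ge0$ with $\alpha+\beta\ge2$, the residue theorem gives
$$
\int_{\mathbb R}\zeta^{-\alpha}\bar\zeta^{-\beta}\,\frac{dy}{2\pi}=2^{1-\alpha-\beta}\binom{\alpha+\beta-2}{\beta-1}.
$$
Two of the four terms have $\{\alpha,\beta\}=\{m_a+k+1,\ m_b+k+1\}$. The other two carry the sign $(-1)^n$ and have $\{\alpha,\beta\}=\{m_a+m_b+k+2,\ k\}$. Therefore
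$$
(2\varepsilon)^{m_a+m_b+2k+1}J_{ab}\to2M_{ab}.
$$
Since $\sum_a(2m_a+2k+1)=D-k(n-2r)$, it follows that
$$
(2\varepsilon)^{D-k(n-2r)}\det[J_{ab}]\to2^r\det M .
$$
Substituting this into (7) and using $2\varepsilon/(1-s)\to2$, we find $(2\varepsilon)^DH(e^{-\varepsilon})\to\delta(n,k)$. Lemma 3 gives (i).

For (ii), take a point of $\mathcal V_\infty$. Its coordinates $(R,X,Y,S)$ are not all zero, and $S$ is symmetric. Hence (3) is a nonzero polynomial in $(p,q,\tau)$. As $\dim\mathcal V_\infty=D-1$, Lemma 1 shows that $D$ generic forms $L_j$ have no common zero on $\mathcal V_\infty$. A generic $d$ is a regular value of $F$, so Lemma 2 gives (ii). ∎

**Example 2.** For the vehicle model, $n=3$, $k=2$, $r=1$, and $m_1=1$. Thus
$$
\deg\mathcal V=2^4\left[\binom63-\binom61\right]=224 .
$$

**Corollary 1.** *We have*
$$
\delta(2,k)=\binom{2k+2}{k+1},\qquad \delta(3,k)=\frac{2^{k+2}}{k+3}\binom{2k+4}{k+2}.
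$$
*For odd $n\ge 3$, the generic Stewart–Gough platform in dimension $n$ has $\deg\mathsf{SO}(n+1)$ complex postures.*

*Proof.* The first two formulas simplify (4) with $r=1$.

For $k=0$, (4) gives $\deg\mathsf{SO}(n+1)=\delta(n+1,0)$. If $n$ is odd, the matrix in this formula has entries $\binom{\alpha+\beta}{\alpha}$ with $\alpha,\beta\in\{0,2,\dots,n-1\}$. Its row and column indexed by $0$ consist of ones. Eliminating them leaves the entries $\binom{\alpha+\beta}{\alpha}-1$, which form the matrix of $\delta(n,1)$. Both prefactors equal $2^n$. ∎

**Remark 1 (Geometric interpretation).** The blocks $X$ and $Y$ of $\Gamma$ are the same vectors resolved in the two body frames, and $S$ is their frame-independent part. By (1), each component of the left- and right-invariant measurements of [1], at any time, is affine in $\Gamma(g)$. Bézout's inequality then shows that any nine scalars chosen among these components and the squared ranges admit at most 224 isolated solutions. The next section shows that ranges alone attain this bound.

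## IV. Minimal Problem for Relative Dynamics

We return to (2), so $n=3$, $k=2$, and $\tau_j=(t_j,1)^T$. Theorem 1(ii) assumes generic $\tau_j$ and $d_j$. In an estimation problem, the times are prescribed, often with equal spacing, and the ranges come from a true state. We show that neither restriction changes the count.

### A. Nine and Ten Ranges

**Lemma 5.** *Let $g=(R,X)$ and $g'=(R',X')$ be distinct, and regard $h_j=f_j(g)-f_j(g')$ as a polynomial in $(p_j,q_j)\in\mathbb C^6$.*

*(i) If $R\ne R'$, the zero set of the gradient of $h_j$ has codimension at least four.*

*(ii) If $R=R'$, then $h_j$ is nonconstant unless $X\tau_j=X'\tau_j$. This exception occurs for at most one $j$.*

*The same statements hold for the derivative of $f_j$ along a nonzero tangent vector $(\dot R,\dot X)$, with $\dot R,\dot X$ in place of $R-R',X-X'$.*

*Proof.* By (3), the quadratic part of $h_j$ is $-2q_j^T(R-R')p_j$. Its Hessian has rank $2\operatorname{rank}(R-R')$. For (i), it suffices to exclude $\operatorname{rank}(R-R')=1$.

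In that case $Q=R'^TR=I+uw^T$ with $u,w\neq0$. The equation $Q^TQ=I$ reads $uw^T+wu^T+(u^Tu)ww^T=0$. It forces $u=\lambda w$ with $\lambda w^Tw=-2$. Then $\det Q=1+w^Tu=-1$, a contradiction.

If $R=R'$, the coefficient of $q_j$ in $h_j$ is $-2(X-X')\tau_j$. Any two $\tau_j$ are linearly independent, which gives (ii).

The tangent case is identical, since $R^T\dot R$ is skew-symmetric and cannot have rank one. ∎

**Theorem 2 (Nine and ten ranges).** *Fix any distinct positive sampling times and any true state $g^\star\in\mathsf{SE}_2(3)$. For a generic maneuver, the following hold.*

*(i) The nine-range map $F:\mathsf G\to\mathbb C^9$ is finite of degree 224.*

*(ii) Exactly 224 states in $\mathsf G$ produce the same nine squared ranges as $g^\star$, and all are simple. The number of real ones is even and at least two.*

*(iii) No other state in $\mathsf G$ produces the same ten squared ranges as $g^\star$.*

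*The exceptional set of maneuvers depends on the times and on $g^\star$.*

*Proof.* For (i), call the index $j$ *void* at a point of $\mathcal V_\infty$ if $L_j$ vanishes there for all $(p_j,q_j)$. By (3), this means
$$
R=0,\qquad X\tau_j=Y\tau_j=0,\qquad \tau_j^TS\tau_j=0. \tag{9}
$$
Partition $\mathcal V_\infty$ according to the set of void indices.

- With no void index, the dimension is at most 8, and there are nine nontrivial equations.
- With one, (9) leaves $3+3+2$ homogeneous coordinates. The dimension is at most 7, and there are eight nontrivial equations.
- With two, $R=X=Y=0$ and $S$ is determined up to scale. There is at most one point, and there are seven nontrivial equations.
- Three are impossible, because a binary quadratic form with three distinct roots is zero.

Lemma 1 applies to each part. For a generic maneuver, the $L_j$ thus have no common zero on $\mathcal V_\infty$. Lemma 2 and Example 2 give (i).

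By (i), the equation $F(g)=F(g^0)$ has exactly 224 solutions, all simple, for a generic pair consisting of a maneuver and a state $g^0\in\mathsf G$. Hence this holds for some fixed $g^0$ and a generic maneuver. For any $g'=(R',X')\in\mathsf G$,
$$
f(g'g;\,p,q,\tau)=f\big(g;\,p,\,R'^T(q-X'\tau),\,\tau\big).
$$
A left translation of all states therefore amounts to an invertible affine change of the maneuver. Taking $g'=g^\star(g^0)^{-1}$ transfers the conclusion from $g^0$ to $g^\star$.

For a real maneuver, the nonreal solutions occur in conjugate pairs. Since 224 is even and $g^\star$ is real, (ii) follows.

For (iii), apply Lemma 1 to the ten equations $f_j(g)=f_j(g^\star)$ on $\mathsf G\setminus\{g^\star\}$, which has dimension 9. By Lemma 5, all ten are nontrivial conditions on the maneuver, except on the sets $\{R=R^\star,\ X\tau_j=X^\star\tau_j\}$. Each of these sets has dimension 3, and nine equations remain nontrivial on it. ∎

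**Remark 2 (Real solutions).** The real ambiguity can be much larger than two. Let the first six times equal 1, and use the data of Dietmaier's platform with 40 real postures [16] for the unknowns $(R,x+v)$. These postures are simple, since 40 bounds the number of isolated solutions counted with multiplicity. Let the last three times equal 2, with $p_j=0$, and choose three spheres meeting transversally in two real values of $x+2v$. The resulting 80 simple real solutions persist under small perturbations of the data, including those that make the times distinct.

### B. Monodromy

A minimal problem of high degree may still split into smaller ones, and its monodromy group detects this [17]. Fix a maneuver as in Theorem 2(i), and let $B\subset\mathbb C^9$ be the set of critical values of $F$. Moving $d$ around a loop in $\mathbb C^9\setminus B$ permutes the 224 solutions. The resulting permutation group is the Galois group of the equations over $\mathbb C(d_1,\dots,d_9)$ [18]. As in [18], we determine it by finding simple branch points.

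**Theorem 3 (Monodromy).** *For any nine distinct positive times and a generic maneuver, the monodromy group is $S_{224}$.*

*Proof.* We first study the effect of varying one range, say $d_9$. For generic data in the other eight equations,
$$
C=\{g\in\mathsf G: f_j(g)=d_j,\ j\le8\}
$$
is a smooth curve on which $df_1,\dots,df_8$ are independent.

*Step 1: For generic data, $g\mapsto R$ is an injective immersion on $C$.*

Pairs $g\ne g'$ with $R=R'$ form a variety of dimension 15. By Lemma 5(ii), the conditions $f_j(g)=f_j(g')=d_j$ have codimension two in $(p_j,q_j,d_j)$, for a total of 16. The exception is when $X\tau_j=X'\tau_j$ for one $j$. Those pairs have dimension 12, and the total codimension is then 15. Lemma 1 proves injectivity.

Similarly, a state together with a tangent line satisfying $\dot R=0$ depends on $9+5=14$ parameters. The conditions $f_j=d_j$ and $df_j=0$ on that line have total codimension at least 15. Lemma 1 proves that the map is an immersion.

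*Step 2: For generic $(p_9,q_9)$, the critical points of $f_9|_C$ are nondegenerate and have distinct values.*

Consider the two functions
$$
h(g,g')=f_9(g)-f_9(g'),\qquad h'(g,\xi)=df_9(g)\,\xi .
$$
The first is defined on the surface of distinct pairs in $C\times C$, and the second on the surface of nonzero tangent vectors to $C$. By Step 1, Lemma 5(i) applies at every point of both surfaces. Since $4>2$, Lemma 1 gives a nonempty Zariski open set of parameters $(p_9,q_9)$ on which the parameter gradients of $h$ and $h'$ never vanish.

By parametric transversality, zero is then a regular value of both $h$ and $h'$ for generic $(p_9,q_9)$. For $h$, this excludes two critical points with the same value. For $h'$, it excludes a degenerate critical point.

*Step 3: The monodromy group is generated by transpositions.*

Steps 1 and 2 apply with any index in place of 9. Fix a generic maneuver for which they hold on a generic line parallel to each coordinate axis of $\mathbb C^9$.

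Since $F$ is finite, $B$ is a hypersurface. The fundamental group of its complement is generated by small loops around smooth points of $B$, joined to the base point. Loops around the same irreducible component are conjugate.

The irreducible equation of a component involves some $d_j$. A generic line parallel to the $j$th axis therefore meets that component transversally at a smooth point of $B$. Over this line, $F$ is the finite map $f_j:C\to\mathbb C$. By Step 2, the fiber over the intersection point has exactly one critical point, and it is nondegenerate. The corresponding loop thus exchanges exactly two solutions.

Finally, the group is transitive because $\mathsf G$ is irreducible. A transitive group generated by transpositions is the full symmetric group. ∎

**Corollary 2.** *Under the assumptions of Theorem 3, the state cannot be expressed by radicals in the nine ranges. Moreover, each rational function of the state is either a rational function of $d_1,\dots,d_9$ or algebraic of degree 224 over $\mathbb C(d_1,\dots,d_9)$.*

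*Proof.* The group $S_{224}$ is not solvable. Its point stabilizer is a maximal subgroup, so there is no field strictly between $\mathbb C(d_1,\dots,d_9)$ and $\mathbb C(\mathsf G)$. ∎

## V. Numerical Example

The following values are obtained by evaluating (4).

| $\delta(n,k)$ | $k=0$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|
| $n=2$ | 2 | 6 | 20 | 70 |
| $n=3$ | 8 | 40 | **224** | 1344 |
| $n=4$ | 40 | 304 | 2712 | 26712 |
| $n=5$ | 384 | 4768 | 69376 | 1127808 |

For instance, a generic four-dimensional platform with ten legs has
$$
\delta(4,1)=2^3\det\begin{bmatrix}21&5\\5&3\end{bmatrix}=304
$$
complex postures.

Several entries can be compared with results obtained by other methods.

- For $k=0$, (4) is exactly the formula of [12, Theorem 1.1].
- The entries 6 and 40 in the column $k=1$ are the planar and spatial counts of [3]–[7].
- The rows $n=2,3$ coincide numerically with twice the degrees of the Cayley–Menger varieties on $k+2n-1$ points. Borcea and Streinu [19] use those degrees as upper bounds for a different problem, the realization of bar-and-joint frameworks.

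## VI. Conclusions

This paper counted the complex solutions of generic range equations on $\mathsf{SE}_k(n)$. The main step was to restore the two absolute attitudes, which turns a degree on a nonreductive group into an integral over $\mathsf{SO}(n)$.

For the noise-free relative dynamics of [1] with a generic maneuver, nine ranges leave 224 complex states, including a real state other than the true one. Their monodromy group is the full symmetric group, and a tenth generic range removes the ambiguity.

The largest possible number of isolated real solutions lies between 80 and 224 and is not determined here. Other open problems are the counts with unknown sensor biases and for formations whose ranging graph contains cycles.
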